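# Analytic Inverse Differential Games Without Value Function Structures: Complete Solution Sets and Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Inverse Differential Game (IDG) asks for the cost functions under which observed trajectories belong to a feedback Nash equilibrium. For nonlinear games, the method of Karg, Varga and Hohmann requires the value functions to lie in the span of finitely many known basis functions. We remove this requirement for games with known analytic dynamics, known analytic and linearly parameterized cost structures, and an analytic, exponentially stabilizing equilibrium. Finitely many demonstrations with generic initial states then determine the complete solution set. One demonstration suffices if the eigenvalues of the sampled closed loop are multiplicatively independent. Given a stability margin, one ridge regression per player recovers the subspace that defines the solution set. In state dimension $n$, its error is at most $\exp(-cK^{1+1/n})$ for a large number $K$ of exact samples per demonstration. For measurement errors of small known size $\delta$, it is at most $\delta\exp(C(\log 1/\delta)^{n/(n+1)})$. For $n\ge2$, both rates are optimal in the worst case, up to the constants in the exponents.

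## I. Introduction

Inverse Optimal Control (IOC) goes back to Kalman [1]. In its data-based form, it infers a cost function from observed Ground Truth (GT) trajectories. Inverse Differential Games (IDG) pose the same question for $N$ players who act on one system [2]. Since different costs can explain the same behavior, a full answer is the *solution set* of all costs that do so.

Indirect IDG methods work with optimality conditions and thereby avoid solving the game repeatedly. For a feedback Nash equilibrium (FNE), these conditions contain quantities that are not measured. The costate equations contain the Jacobians of the other players' strategies, and the Hamilton-Jacobi-Bellman (HJB) equations contain the value functions.

In linear-quadratic games with linear strategies, the value functions are quadratic. Solution sets are known in this case [3], and recently also for descriptor systems [4] and multiplicative noise [5]. For nonlinear games, Karg, Varga and Hohmann [6, Theorem 1] compute an affine set of cost parameters. They assume a known finite basis for the GT value functions, diagonal control weights and two rank conditions. Even then, their set can omit solutions. It can also contain non-solutions, whose exclusion is left to a side condition (see Section V). Bianchin et al. [7] use the same two residuals as we do in a Bayesian regression, with fixed features and with the approximation error modeled as noise. For a single player, polynomial value functions of growing degree are used in [8], and consistent estimators are studied in [9].

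To our knowledge, no existing method recovers the complete solution set of a nonlinear IDG from finitely many trajectories without a structure for the value functions or strategies. Section III gives such a method for analytic games with known dynamics and cost structures. The GT equilibrium must be analytic and exponentially stabilizing, with a known stability margin. The control weights may be non-diagonal. A single excitation condition replaces the rank conditions, and we prove that it holds for almost all initial states once there are enough demonstrations. Section IV proves matching worst-case lower bounds for $n\ge2$.

Several ideas come from other fields. That one trajectory can determine an analytic function, with semi-invariants as the obstruction, is studied in [10]. The triangular action of the Koopman operator on Taylor coefficients is classical; see, e.g., [11]. Isolating exponentials by an annihilating polynomial is Prony's idea and is used for polynomials on exponential curves in [12]. Our excitation condition is a version of the Hautus test [13].

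## II. Problem Formulation

On an open set $\mathcal X\subset\mathbb R^n$ containing the origin, consider
$$\dot x=f(x)+\sum_{j=1}^N G_j(x)u_j, \tag{1}$$
where $f$ and $G_j$ are $C^1$ and $f(0)=0$. Player $i$ has the running cost
$$\ell_i(x,u;\eta_i)=Q_i(x;\eta_i)+\sum_{j=1}^N u_j^\top R_{ij}(\eta_i)u_j. \tag{2}$$
The $C^1$ function $Q_i$ and the symmetric matrices $R_{ij}$ depend linearly on a finite-dimensional parameter $\eta_i$. We call the map $\eta_i\mapsto\ell_i$ the *cost structure*.

Let $\mathcal C_i$ be the convex cone of parameters for which $Q_i$ is positive definite on $\mathcal X$, $R_{ii}\succ0$ and $R_{ij}\succeq0$. Its elements satisfy $Q_i(0;\eta_i)=0$ and $\nabla Q_i(0;\eta_i)=0$. After restricting to a subspace, we may assume these two identities for all parameters. This setting includes the parameterization of [6].

A tuple $\mu$ of $C^1$ feedback strategies with $\mu(0)=0$ is *admissible* if, in closed loop, $\mathcal X$ is forward invariant and the origin is asymptotically stable and attracts $\mathcal X$. We write $J_i(x;\mu,\eta_i)$ for the integral of $\ell_i$ over $[0,\infty)$ along the trajectory from $x$.

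*Definition 1 (cf. [14]):* An admissible $\mu$ with finite costs is an FNE for $(\eta_i)\in\prod_i\mathcal C_i$ if each $\mu_i$ is a best response. This means $J_i(x;\mu,\eta_i)\le J_i(x;\nu,\eta_i)$ for all $x\in\mathcal X$ and all admissible $\nu$ that differ from $\mu$ only in component $i$. The FNE is *smooth* if $\mu$ and all $J_i(\cdot\,;\mu,\eta_i)$ are $C^\infty$.

We do not assume that FNEs are unique. Let $\mu^*$ denote the GT strategies, and put $F=f+\sum_jG_j\mu_j^*$ and $A=\frac{\partial F}{\partial x}(0)$. Fix a sampling time $\Delta t>0$.

*Assumption 1:* The tuple $\mu^*$ is an FNE for some parameters in $\prod_i\mathcal C_i$, and $A$ is Hurwitz. The dynamics and the cost structures are known. So is a number $q<1$ that exceeds the spectral radius of $e^{A\Delta t}$.

*Assumption 2:* The functions $f$, $G_j$, $Q_i(\cdot\,;\eta_i)$ and $\mu^*$ are real analytic on $\mathcal X$.

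Assumption 2 holds in the setting of [6] whenever the dynamics and basis functions used there are analytic. It does not confine $\mu^*$ or the value functions to a finite-dimensional space.

We observe $D$ closed-loop trajectories, called demonstrations. Their states and controls at time $k\Delta t$ are $x^{(d)}[k]$ and $u^{(d)}[k]$. Each measured pair $(\tilde x^{(d)}[k],\tilde u^{(d)}[k])$ lies within a known distance $\delta\ge0$ of the true pair.

*Problem 1:* Determine the set $\mathcal S$ of all parameters in $\prod_i\mathcal C_i$ that have a smooth FNE generating the states and controls of all $D$ demonstrations.

## III. Inverse Differential Game Method Without Value Function Structures

We first describe the costs that make $\mu^*$ an FNE by linear subspaces, which are cut out by finitely many Taylor coefficients at the origin. We then show that samples of decaying trajectories control these coefficients. A regression problem combines the two facts. We fix a player $i$ and omit the index where possible.

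The following notation is used throughout. Let $\Phi:\mathcal X\to\mathcal X$ be the time-$\Delta t$ map of $F$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, let $z_j=e^{\lambda_j\Delta t}$, and write $z^\alpha=\prod_jz_j^{\alpha_j}$ for $\alpha\in\mathbb N_0^n$. The Taylor polynomial of degree $k$ of a function $Y$ at the origin is $j^kY$, and $|j^kY|$ is the Euclidean norm of its coefficients.

The maps $Y\mapsto F^\top\nabla Y$ and $Y\mapsto Y\circ\Phi$ induce linear maps on Taylor polynomials of degree $k$. Triangularize $A$ over $\mathbb C$ and order the monomials by degree and then lexicographically. Both induced maps become triangular. Counted with multiplicity, their eigenvalues are
$$\textstyle\sum_j\alpha_j\lambda_j\quad\text{and}\quad z^\alpha,\qquad|\alpha|\le k, \tag{3}$$
respectively.

Finally, choose a norm on $\mathbb C^n$ in which $e^{A\Delta t}$ has operator norm less than $q$. On every sufficiently small ball of this norm around the origin, $\Phi$ is $q$-Lipschitz. Under Assumption 2, the same holds for its holomorphic extension on small complex balls.

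### A. Characterization of Equivalent Cost Functions

The first lemma is the usual verification argument together with its converse.

*Lemma 1:* Let $\mu$ be admissible, let $\eta\in\mathcal C_i$, and let $V=J_i(\cdot\,;\mu,\eta)$ be finite and $C^1$. Then $\mu_i$ is a best response if and only if $s:=G_i^\top\nabla V+2R_{ii}\mu_i$ vanishes on $\mathcal X$.

*Proof:* Under $\mu$ we have $\dot V+\ell_i=0$. If $\nu$ is admissible and replaces $\mu_i$ by $\mu_i+v$, then $\dot V+\ell_i=v^\top s+v^\top R_{ii}v$ along its trajectories. Hence
$$J_i(x;\nu,\eta)-V(x)=\int_0^\infty\big(v^\top s+v^\top R_{ii}v\big)\,dt. \tag{4}$$
This proves sufficiency.

Conversely, suppose that $s(\bar x)\ne0$. By continuity we may take $\bar x\neq0$. Choose a closed ball $Z\subset\mathcal X\setminus\{0\}$ around $\bar x$ on which $s(\bar x)^\top s(x)\ge|s(\bar x)|^2/2$. Let $0\le b\le1$ be smooth and supported in $Z$ with $b(\bar x)=1$, and set $v=-\varepsilon b\,s(\bar x)$. For small $\varepsilon>0$, the integrand in (4) is nonpositive everywhere and negative at $\bar x$.

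It remains to check admissibility. For small $\varepsilon$ we still have $\dot V<0$ on $\mathcal X\setminus\{0\}$. Outside $Z$ the vector field is unchanged. Thus the origin remains stable, and the new trajectory from $x$ stays in the closure of the forward orbit of $Z\cup\{x\}$ under $\mu$. This closure is a compact subset of $\mathcal X$ by asymptotic stability. LaSalle's principle gives convergence to the origin. So $\nu$ is admissible and lowers the cost from $\bar x$. ∎

For every parameter $\eta$, whether in $\mathcal C_i$ or not, define
$$V_\eta=J_i(\cdot\,;\mu^*,\eta),\qquad s_\eta=G_i^\top\nabla V_\eta+2R_{ii}(\eta)\mu_i^*,\qquad \mathcal L_i=\{\eta: s_\eta\equiv0\}. \tag{5}$$

*Lemma 2:* Under Assumption 1, $V_\eta$ is $C^1$ and linear in $\eta$, with $V_\eta(0)=0$ and $\nabla V_\eta(0)=0$. Hence $\mathcal L_i$ is a subspace. The parameters for which $\mu^*$ is an FNE are exactly $\prod_i(\mathcal L_i\cap\mathcal C_i)$. If Assumption 2 also holds, $V_\eta$ is analytic.

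*Proof:* Let $Y(x)$ be the cost accumulated from $x$ during $[0,\Delta t]$. Then $Y$ is $C^1$, $Y(0)=0$, $\nabla Y(0)=0$ and $V_\eta=\sum_{k\ge0}Y\circ\Phi^k$. On a small ball, the $k$th term and its gradient are $O(q^k)$, so the sum is $C^1$ there. Under Assumption 2, the series converges uniformly on a complex ball and is holomorphic. The identity $V_\eta=\sum_{l<k}Y\circ\Phi^l+V_\eta\circ\Phi^k$ carries this regularity to all of $\mathcal X$. The statement on FNEs follows from Lemma 1. ∎

Lemma 2 refers to $\mu^*$ on all of $\mathcal X$, which is not observed. To connect it with data, define for a trial function $W$ the residual
$$r(x,u;\eta,W)=\begin{bmatrix}\nabla W^\top\big(f+\sum_jG_ju_j\big)+\ell_i(x,u;\eta)\\ G_i^\top\nabla W+2R_{ii}(\eta)u_i\end{bmatrix}. \tag{6}$$
It is linear in $(\eta,W)$ and can be evaluated at measured samples. Since $F^\top\nabla V_\eta+\ell_i(\cdot\,,\mu^*;\eta)=0$, we have
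$$e_{\eta,W}(x):=r(x,\mu^*(x);\eta,W)=\begin{bmatrix}F^\top\nabla(W-V_\eta)\\ s_\eta+G_i^\top\nabla(W-V_\eta)\end{bmatrix}. \tag{7}$$

*Lemma 3:* Let Assumptions 1 and 2 hold. There is an order $\kappa\ge1$ such that the linear map $\eta\mapsto j^{\kappa-1}s_\eta$ has kernel $\mathcal L_i$. For any such $\kappa$, there is a constant $C$ with
$$\operatorname{dist}(\eta,\mathcal L_i)\le C\,|j^\kappa e_{\eta,W}| \tag{8}$$
for all $\eta$ and all $C^\infty$ functions $W$ with $W(0)=0$.

*Proof:* The kernels of the maps $\eta\mapsto j^ks_\eta$ form a decreasing chain of subspaces, which becomes constant. The set $\mathcal X$ is connected because all trajectories tend to the origin. By the identity theorem, the intersection of the kernels is $\mathcal L_i$. This gives $\kappa$, and
$$\operatorname{dist}(\eta,\mathcal L_i)\le\sigma^{-1}|j^{\kappa-1}s_\eta|,$$
where $\sigma$ is the smallest nonzero singular value of the map ($\sigma=1$ if the map is zero).

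By (3), $Y\mapsto F^\top\nabla Y$ is invertible on Taylor polynomials without constant term. The first row of (7) therefore gives $|j^\kappa(W-V_\eta)|\le C|j^\kappa e_{\eta,W}|$. The second row then gives $|j^{\kappa-1}s_\eta|\le C'|j^\kappa e_{\eta,W}|$. ∎

### B. Excitation by Decaying Trajectories

Fix $\kappa$ as in Lemma 3 and let $\rho=\min_j|z_j|^\kappa$. A *slow eigenfunction* for player $i$ is a nonzero analytic function $\vartheta:\mathcal X\to\mathbb C$ with $\vartheta\circ\Phi=w\vartheta$ for some $w$ with $|w|\ge\rho$.

*Assumption 3:* No slow eigenfunction vanishes at all of the initial states $x^{(1)}[0],\dots,x^{(D)}[0]$.

This condition can be met in every game under consideration.

*Lemma 4:* Let Assumptions 1 and 2 hold, and define the finite number
$$D_0=\max_{|w|\ge\rho}\#\{\alpha\in\mathbb N_0^n: z^\alpha=w\}. \tag{9}$$
If $D\ge D_0$, Assumption 3 holds for Lebesgue-almost every tuple of initial states. If $z_1,\dots,z_n$ are multiplicatively independent, i.e., all $z^\alpha$ are distinct, then $D_0=1$. For fixed $\Delta t$, this is the case for almost every Hurwitz matrix $A$.

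*Proof:* Choose $M$ with $q^{M+1}<\rho$. Suppose that $\vartheta$ is analytic, $\vartheta\circ\Phi=w\vartheta$, $|w|\ge\rho$ and $j^M\vartheta=0$. Then
$$|\vartheta(x)|=|w|^{-k}|\vartheta(\Phi^kx)|=O\big((q^{M+1}/\rho)^k\big),$$
so $\vartheta=0$. Thus $j^M$ is injective on each slow eigenspace. By (3), the eigenspace for $w$ has dimension at most $\#\{\alpha:z^\alpha=w\}$, and only finitely many slow eigenspaces are nonzero.

Let $\vartheta_1,\dots,\vartheta_g$ be a basis of one of them, so that $g\le D$. By linear independence, $\det[\vartheta_a(x^{(d)}[0])]_{a,d\le g}$ is a nonzero analytic function of the initial states. Its zero set has measure zero. Outside the union of these finitely many zero sets, Assumption 3 holds.

For the last claim, note that almost every $A$ has simple eigenvalues. Near such a matrix they are analytic in $A$. The real eigenvalues and the real and imaginary parts of each conjugate pair can be varied independently. Hence $\sum_ja_j\lambda_j$ is nonconstant for each $a\in\mathbb Z^n\setminus\{0\}$, and it lies in $(2\pi\mathrm i/\Delta t)\mathbb Z$ only on a null set. ∎

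Now fix an open complex ball $B$ around the origin in the norm chosen above. Take it so small that:

- $\Phi$ is holomorphic and $q$-Lipschitz on $B$;
- $f$, $G_j$, $Q_i$, $\mu^*$ and $V_\eta$ are holomorphic and bounded on $2B$;
- $2B$ lies in the polydisc of radius $1/2$, and its real points lie in $\mathcal X$.

Let $H$ be the Banach space of bounded holomorphic functions on $B$ with the supremum norm $\|\cdot\|$. Let $H_m$ consist of those functions whose derivatives of order less than $m$ vanish at the origin. The Koopman operator $Ug=g\circ\Phi$ satisfies $\|U\|\le1$. It is compact by Montel's theorem, since $\Phi(B)\subset qB$. The Schwarz lemma on complex lines through the origin gives
$$\|U^kg\|\le q^{km}\|g\|,\qquad g\in H_m. \tag{10}$$
Choose $k_0$ with $x^{(d)}[k_0]\in B$ for all $d$. For $K\in\mathbb N$, set
$$m=\lfloor K^{1/n}\rfloor,\qquad \tau=\tau_K=q^{Km}. \tag{11}$$

The next lemma is the central estimate. It allows resonances and Jordan blocks, and it needs no Diophantine condition.

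*Lemma 5:* Let Assumptions 1–3 hold. There are $C$ and $K_0$ such that, for all $K\ge K_0$ and $Y\in H$,
$$|j^\kappa Y|\le e^{CK}\Big(\max_{d,\;K\le k<2K}|Y(x^{(d)}[k])|+\tau\|Y\|\Big). \tag{12}$$

*Proof:* Take $K\ge k_0$ so large that $q^m<\rho$. Split the polynomial $\chi(w)=\prod_{|\alpha|<m}(w-z^\alpha)$ as $\chi=\chi_s\chi_f$, where $\chi_s$ collects the factors with $|z^\alpha|\ge\rho$. Then $\chi_s$ does not depend on $K$, and $\deg\chi\le m^n\le K$. For both $\chi$ and $\chi_f$, the sum of the moduli of the coefficients is at most
$$c_0=\prod_{\alpha\in\mathbb N_0^n}(1+|z^\alpha|)<\infty.$$

We first show that there is a constant $c_1$ with
$$\|g\|\le c_1\Big(\|\chi_s(U)g\|+\max_{d,\;0\le l<\deg\chi_s}|g(x^{(d)}[k_0+l])|\Big),\qquad g\in H. \tag{13}$$
Otherwise, the bracket tends to zero along a sequence of unit vectors. The operator $\chi_s(U)$ is the sum of $\chi_s(0)I$ and a compact operator, and $\chi_s(0)\ne0$. So a subsequence converges to some $g\neq0$ for which the bracket vanishes. The recurrence $\chi_s(U)g=0$ then gives $g(x^{(d)}[k])=0$ for all $d$ and all $k\ge k_0$.

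This vanishing property is preserved by polynomials in $U$. Apply the linear factors of $\chi_s(U)$ to $g$ one after another. The last nonzero function $\vartheta$ satisfies $U\vartheta=w\vartheta$ with $|w|\ge\rho$, and it vanishes at every $x^{(d)}[k_0]$. The formula $\vartheta(x)=w^{-k}\vartheta(\Phi^kx)$, with $k$ large, extends it to a slow eigenfunction on $\mathcal X$. This eigenfunction vanishes at all initial states, contradicting Assumption 3. Thus (13) holds.

Next, apply (13) to $g=U^{K-k_0}\chi_f(U)Y$. By (3) and the Cayley-Hamilton theorem on $H/H_m$, we have $\chi(U)Y\in H_m$. Hence (10) gives
$$\|\chi_s(U)g\|=\|U^{K-k_0}\chi(U)Y\|\le c_0q^{-k_0m}\tau\|Y\|.$$
For $l<\deg\chi_s$, the value $g(x^{(d)}[k_0+l])$ is a linear combination of values $Y(x^{(d)}[k])$ with $K\le k<2K$. Its coefficients are those of $\chi_f$. Therefore
$$\|g\|\le c_0c_1\Big(q^{-k_0m}\tau\|Y\|+\max_{d,\;K\le k<2K}|Y(x^{(d)}[k])|\Big). \tag{14}$$

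Finally, let $U_\kappa$ be the map induced by $U$ on Taylor polynomials of degree $\kappa$. Then $j^\kappa g=U_\kappa^{K-k_0}\chi_f(U_\kappa)j^\kappa Y$. All eigenvalues of $U_\kappa$ have modulus at least $\rho$. The set $\{0\}\cup\{z^\alpha:|z^\alpha|<\rho\}$ is compact and contains none of them. So $\|(U_\kappa-wI)^{-1}\|\le c_2$ on this set, for some $c_2\ge1$. At most $2K$ such factors must be inverted, which gives $|j^\kappa Y|\le c_2^{2K}|j^\kappa g|$. Cauchy's estimates, (14) and $m\le K$ now yield (12). ∎

### C. Computation of the Solution Set

We use the trial polynomials $W_\theta(x)=\sum_{1\le|\alpha|\le m}\theta_\alpha x^\alpha$. Stack the residuals $r(\tilde x^{(d)}[k],\tilde u^{(d)}[k];\eta,W_\theta)$ for all $d$ and $K\le k<2K$, and write the result as $M_1\eta+M_2\theta$. Eliminating $\theta$ by ridge regression gives
$$E(\eta)^2:=\min_\theta\big(|M_1\eta+M_2\theta|^2+\tau^2|\theta|^2\big)=\eta^\top T\eta,\qquad T=M_1^\top\big(I+\tau^{-2}M_2M_2^\top\big)^{-1}M_1. \tag{15}$$
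Let $\hat{\mathcal L}_i$ be the span of the eigenvectors of $T$ with eigenvalue at most $\tau$. Let $\hat P_i$ and $P_i$ be the orthogonal projections onto $\hat{\mathcal L}_i$ and $\mathcal L_i$. We can now state the main result.

**Theorem 1:** Let Assumptions 1 and 2 hold, and let Assumption 3 hold for every player.

1. The solution set of Problem 1 is the convex cone
$$\mathcal S=\prod_{i=1}^N(\mathcal L_i\cap\mathcal C_i). \tag{16}$$
In particular, $\mu^*$ is an FNE on all of $\mathcal X$ for every element of $\mathcal S$.

2. For each player, there are constants $C$ and $K_0$, depending on the game and the demonstrations, such that $K\ge K_0$ and $\delta\le\tau_K$ imply
$$\dim\hat{\mathcal L}_i=\dim\mathcal L_i,\qquad\|\hat P_i-P_i\|\le e^{CK}\tau_K. \tag{17}$$

3. There are $c,C'>0$ with the following properties. If $\delta=0$ and $K$ is sufficiently large, then
$$\|\hat P_i-P_i\|\le\exp(-cK^{1+1/n}). \tag{18}$$
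If $\delta>0$ is sufficiently small and $K$ is the largest integer with $\tau_K\ge\delta$, then
$$\|\hat P_i-P_i\|\le\delta\exp\big(C'(\log1/\delta)^{n/(n+1)}\big)=\delta^{1-o(1)}. \tag{19}$$

*Proof:* Lemma 5 is applied componentwise throughout.

1) Lemma 2 shows that the right side of (16) is contained in $\mathcal S$. Conversely, take an element of $\mathcal S$ with smooth FNE $\mu'$. Let $\eta$ be its parameter for player $i$, and let $W=J_i(\cdot\,;\mu',\eta)$. By Lemma 1, $r(x,\mu'(x);\eta,W)\equiv0$. Since $\mu'=\mu^*$ on the demonstrations, the $C^\infty$ function $e_{\eta,W}$ vanishes at every sample.

Let $Y=j^Me_{\eta,W}$ with $M\ge\kappa$. Taylor's theorem gives $|Y(x^{(d)}[k])|\le C_Mq^{KM}$ for all $k\ge K$. By Lemma 5,
$$|j^\kappa e_{\eta,W}|=|j^\kappa Y|\le e^{CK}\big(C_Mq^{KM}+\tau_K\|Y\|\big),$$
where $C$ does not depend on $M$. Choose $M$ with $e^Cq^M<1$ and let $K\to\infty$. It follows that $j^\kappa e_{\eta,W}=0$, and Lemma 3 gives $\eta\in\mathcal L_i$.

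2) On $2B$, the Cauchy-Schwarz inequality gives $|W_\theta|\le(4/3)^{n/2}|\theta|$. By Cauchy's estimates, the first and second derivatives of $W_\theta$ on $B$ are $O(|\theta|)$, uniformly in $m$. Hence there is a constant $c_3$ with
$$\|e_{\eta,W_\theta}\|\le c_3(|\eta|+|\theta|), \tag{20}$$
and, for large $K$, the measurement errors change each sampled residual by at most $c_3\delta(|\eta|+|\theta|)$.

Let $\eta\in\mathcal L_i$ and choose $W_\theta=j^mV_\eta$. Cauchy's estimates give $|\theta|\le c_4^m|\eta|$. By (7), the components of $e_{\eta,W_\theta}$ lie in $H_m$. By (10), their values at samples with $k\ge K$ are at most $q^{-k_0m}\tau\|e_{\eta,W_\theta}\|$. There are $DK$ samples, $m\le K$ and $\delta\le\tau$. So, with $\Gamma=e^{C_0K}$ and $C_0$ large enough,
$$E(\eta)\le\Gamma\tau|\eta|,\qquad\eta\in\mathcal L_i. \tag{21}$$

Now let $\eta$ be arbitrary, and let $\theta$ be the minimizer in (15). At the true samples, $|e_{\eta,W_\theta}|\le E(\eta)+c_3\tau(|\eta|+|\theta|)$. Moreover, $\tau|\theta|\le E(\eta)$. Combining (8), (12) and (20), and enlarging $C_0$, we obtain
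$$\operatorname{dist}(\eta,\mathcal L_i)\le\Gamma\big(E(\eta)+\tau|\eta|\big). \tag{22}$$

Since $m\to\infty$, we have $\Gamma^2\tau\to0$. For large $K$, (21) shows that $E^2\le\Gamma^2\tau^2<\tau$ on unit vectors of $\mathcal L_i$. Likewise, (22) shows that $E^2\ge(\Gamma^{-1}-\tau)^2>\tau$ on unit vectors of $\mathcal L_i^\perp$. By the min-max principle, exactly $\dim\mathcal L_i$ eigenvalues of $T$ are at most $\tau$, and these are at most $\Gamma^2\tau^2$.

By (22), every unit vector of $\hat{\mathcal L}_i$ is therefore within $2\Gamma^2\tau$ of $\mathcal L_i$. For subspaces of equal dimension, the largest such distance equals $\|\hat P_i-P_i\|$. This proves (17).

3) Estimate (18) follows from (11) and (17). For the stated choice of $K$ in (19), we have $\tau_{K+1}<\delta\le\tau_K$. Since $\tau_K/\tau_{K+1}\le q^{-(2K+1)}$, this gives $\tau_K\le q^{-(2K+1)}\delta$. It also gives $K=O((\log1/\delta)^{n/(n+1)})$. Inserting both into (17) proves (19). ∎

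Algorithm 1 collects the steps. It does not need $\kappa$, the eigenfunctions, the dimension of $\mathcal L_i$, or an estimate of any strategy.

> **Algorithm 1: IDG method without value function structures**
>
> *Input:* dynamics, cost structures, $q$, and the samples with $K\le k<2K$, where $\tau_K\ge\delta$.
>
> For each player $i$:
> 1. Compute $m$ and $\tau$ from (11).
> 2. Stack the residuals (6) to obtain $M_1$ and $M_2$.
> 3. Form $T$ in (15), and let $\hat{\mathcal L}_i$ be the span of its eigenvectors with eigenvalue at most $\tau$.
>
> *Output:* the subspaces $\hat{\mathcal L}_i$ and the parameter sets $\hat{\mathcal L}_i\cap\mathcal C_i$.

*Remark 1:* For player $i$, the proof of parts 2 and 3 uses no other player's cost. Its constants depend only on $F$, $\Delta t$, $q$, $B$, the initial states, $\kappa$, a lower bound on $\sigma$, and bounds on $2B$ for $f$, $G_j$, $\mu^*$ and, when $|\eta|=1$, for $Q_i$, $R_{ij}$ and $V_\eta$.

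*Remark 2:* With exact data, Algorithm 1 can be run online for $K=1,2,\dots$. Then $\hat P_i\to P_i$ at the rate (18), so the full demonstrations yield (16) exactly. Unlike in [6, Theorem 2], persistent excitation is not required.

The subspace error enters the Nash conditions only quadratically.

*Corollary 1:* In the setting of Theorem 1, let $\mathcal X_0\subset\mathcal X$ be compact and put $\varepsilon=\|\hat P_i-P_i\|$. Let $\hat\eta\in\hat{\mathcal L}_i\cap\mathcal C_i$ be a unit vector with $R_{ii}(\hat\eta)\succeq aI$ and $Q_i(x;\hat\eta)\ge a|x|^2$ on $\mathcal X_0$, where $a>0$. Then every admissible deviation $\nu$ of player $i$ whose trajectory from $x$ stays in $\mathcal X_0$ satisfies
$$J_i(x;\mu^*,\hat\eta)\le(1+C\varepsilon^2/a^2)\,J_i(x;\nu,\hat\eta),$$
where $C$ depends only on the game and $\mathcal X_0$.

*Proof:* We have $s_{\hat\eta}=s_{\hat\eta-P_i\hat\eta}$, and $s_\eta(0)=0$ for all $\eta$ by Lemma 2. Hence $|s_{\hat\eta}(x)|\le c\varepsilon|x|$ on $\mathcal X_0$. The integrand in (4) is at least $-|s_{\hat\eta}|^2/(4a)\ge-c^2\varepsilon^2\ell_i/(4a^2)$. Integration gives the claim. ∎

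## IV. Optimality of the Convergence Rates

A known value function basis reduces the strategy identification in [6] to a finite linear system. We now show that, without such a basis, no method improves on (18) and (19) in the worst case, apart from the constants in the exponents.

**Theorem 2:** For every $n\ge2$, there is a family $\mathcal G$ of three-player games satisfying Assumptions 1–3 with $D=1$. Its members share the dynamics, the initial state, $\Delta t$, $q$ and the cost structure of player 1. For player 1, (17)–(19) hold on $\mathcal G$ with common constants. Moreover, there are $C,c>0$ such that every estimator of $P_1$, even one that is given the cost structures of all players, has the following properties.

1. If it uses the exact samples with $k<K$, its error is at least $\exp(-CK^{1+1/n})$ for some game in $\mathcal G$.
2. If it uses all samples, with measurement errors of at most $\delta$, and $\delta$ is sufficiently small, its error is at least $\delta\exp(c(\log1/\delta)^{n/(n+1)})$ for some game in $\mathcal G$ and some measurement errors.

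*Proof:* We construct pairs of games that have the same closed loop and differ in how the players share the total input.

*The games.* Let $\pi_1=3,\pi_2,\dots,\pi_n$ be the first $n$ odd primes, and put $\omega_j=\log\pi_j>1$. Take $\mathcal X=(-2,2)^n$, $\Delta t=1$, $q=1/2$, $x[0]=(1,\dots,1)$ and
$$\dot x_1=(3-\omega_1)x_1+u_1+u_2+u_3,\qquad\dot x_j=-\omega_jx_j\quad(j\ge2).$$
All GT strategies below sum to $-3x_1$. Thus $F_j=-\omega_jx_j$ and $x_j[k]=\pi_j^{-k}$ for all $j$. The cost structure of player 1 is
$$\ell_1=\eta_1\Big(2\sum_j\omega_jx_j^2-2x_1^2+u_1^2+u_2^2\Big)+\eta_2x_1^2,\qquad\eta=(\eta_1,\eta_2)\in\mathbb R^2.$$

For a real polynomial $h$ and $\varepsilon\ge0$, write $\dot h=F^\top\nabla h$ and define
$$a=h+\tfrac12x_1\partial_1h,\qquad b=1+\dot h-2\omega_1h+2a+\varepsilon a^2,$$
$$\mu_1=-x_1(1+\varepsilon a),\qquad\mu_2=-x_1\sqrt{1-\varepsilon b},\qquad\mu_3=-3x_1-\mu_1-\mu_2. \tag{23}$$
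Let $\zeta=\varepsilon(1+\sup|h|)$, with the supremum taken over the complex polydisc of radius 4. For small $\zeta$, Cauchy's estimates give $\mu_j=-x_1(1+O(\zeta))$, where the error terms are holomorphic on the polydisc of radius 3.

Substitution shows that $V_1=|x|^2+\varepsilon x_1^2h$ makes both rows of (6) vanish for $\eta=(1,\varepsilon)$. For $j=2,3$, define
$$V_j=-2\int_0^{x_1}\mu_j(\xi,x_2,\dots,x_n)\,d\xi+\sum_{l\ge2}x_l^2,\qquad Q_j=-F^\top\nabla V_j-\mu_j^2,$$
and give player $j$ the cost $Q_j+u_j^2$. Both rows of (6) vanish for these players by construction. Also, $Q_j=2\sum_l\omega_lx_l^2-x_1^2(1+O(\zeta))$ on $\mathcal X$. Hence there is $\zeta_0\in(0,1)$, depending only on $n$, such that all state costs are positive definite whenever $\zeta\le\zeta_0$. By Lemma 1, (23) is then an analytic FNE.

For $\eta=(0,1)$, we have $V_\eta=x_1^2/(2\omega_1)$. By linearity,
$$s_\eta=(\eta_2-\varepsilon\eta_1)x_1/\omega_1,\qquad\mathcal L_1=\operatorname{span}\{(1,\varepsilon)\}. \tag{24}$$
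Thus we may take $\kappa=2$ for player 1, with $\sigma\ge1/\omega_1$.

The numbers $z^\alpha$ are distinct by unique factorization. By the proof of Lemma 4, every slow eigenfunction is a multiple of a monomial. So Assumption 3 holds for every player, whatever the order $\kappa$. By Remark 1, the constants for player 1 are common to all games with $\zeta\le\zeta_0$.

*The choice of $h$.* Fix $K\ge1$ and put $\bar m=\lceil(2K)^{1/n}\rceil$. Constants in the rest of the proof depend only on $n$. Choose $2K$ distinct indices $\alpha\in\{0,\dots,\bar m-1\}^n$. The corresponding nodes $z^\alpha\in(0,1]$ are distinct integer multiples of $(\pi_1\cdots\pi_n)^{-\bar m}$.

Let $c_{l\alpha}$ be the coefficient of $w^l$ in $\prod_{\beta\ne\alpha}(w-z^\beta)/(z^\alpha-z^\beta)$, where $\beta$ runs over the chosen indices. These coefficients form the inverse Vandermonde matrix of the nodes, and the spacing of the nodes gives $|c_{l\alpha}|\le e^{C\bar mK}$. Since $x[k]^\alpha=(z^\alpha)^k$, the polynomials $\Lambda_l(x)=\sum_\alpha c_{l\alpha}x^\alpha$ satisfy $\Lambda_l(x[l])=1$ and $\Lambda_l(x[k])=0$ for all other $k<2K$. Define
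$$h=\sum_{l=0}^{K-1}\Big(\frac{x_1}{x_1[l]}\Big)^{\gamma}g_l,\qquad g_l=\Lambda_l^2\,\frac{x_2-x_2[l]}{\omega_2\,x_2[l]}, \tag{25}$$
with an integer $\gamma$ to be chosen. Each $g_l$ and its gradient are at most $e^{C\bar mK}$ on the polydisc of radius 4. At the sample $x[k]$, there are three cases.

- If $k<K$, then $h=0$, $\partial_1h=0$ and $\dot h=-1$. Hence $a=b=0$.
- If $K\le k<2K$, then $h=0$ and $\nabla h=0$. Hence $a=0$ and $b=1$.
- If $k\ge2K$, then $(x_1[k]/x_1[l])^\gamma\le3^{-K\gamma}$. So $|h|$, $|x_1\partial_1h|$ and $|\dot h|$ are at most $(1+\gamma)3^{-K\gamma}e^{C\bar mK}$.

Take $\gamma$ to be a sufficiently large constant multiple of $\bar m$, so that the last bound is at most 1. Then $\sup|h|\le e^{C'\bar mK}$. Consequently, there is $C_1$ such that $\zeta\le\zeta_0$ for all
$$\varepsilon\le\varepsilon_K:=\exp(-C_1K^{1+1/n}).$$

*Comparison.* Pair the game for $\varepsilon\in(0,\varepsilon_K]$ with the game for $\varepsilon=0$. In both, let the cost structures of players 2 and 3 be spanned by their costs in these two games. Let $\mathcal G$ consist of the members of all such pairs, for all $K$.

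The two games in a pair have the same states and the same cost structures. By (23) and the three cases above, their sampled controls agree for $k<K$ and differ by at most $C_2\varepsilon3^{-K}$ for $k\ge K$. By (24), their projections $P_1$ differ by $\varepsilon/\sqrt{1+\varepsilon^2}\ge\varepsilon/2$. An estimator that receives the same data in both games therefore has error at least $\varepsilon/4$ in one of them.

Part 1 follows with $\varepsilon=\varepsilon_K$. For part 2, take $K=\lfloor c'(\log1/\delta)^{n/(n+1)}\rfloor$ and $\varepsilon=3^K\delta/C_2$. If $c'$ is a sufficiently small constant, then $\varepsilon\le\varepsilon_K$ for all small $\delta$. The exact samples of one game are then possible measurements of the other, and $\varepsilon/4$ gives the claimed bound. ∎

## V. Examples

### A. A Complete Solution Set from One Demonstration

Consider the two-player example of [6]. With $g_1=2+\cos2x_1$ and $g_2=2+\sin4x_1^2$, it has $G_i=(0,g_i)^\top$, $\mu_i^*=-g_ix_2/2$ and
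$$F=\Big(-2x_1+x_2,\;-\tfrac12x_1-x_2-\tfrac14x_2(g_1^2+g_2^2)\Big)^\top.$$
Let $\mathcal X$ be a bounded open sublevel set of the GT value function $x_1^2/2+x_2^2$. We enlarge the cost structures so that $Q_i$ is any polynomial with terms of degree two to four. The weights $R_{i1}$ and $R_{i2}$ are free.

For player 1, we have $s_\eta=g_1(\partial_2V_\eta-R_{11}x_2)$. If $j^5s_\eta=0$, then $V_\eta=R_{11}x_2^2/2+w(x_1)+O(|x|^7)$, where $w$ is a polynomial with terms of degree two to six. The equation $F^\top\nabla V_\eta+\ell_1=0$ becomes
$$Q_1=R_{11}\big(x_2^2+\tfrac12x_1x_2\big)+\tfrac14(R_{11}-R_{12})x_2^2g_2^2+w'(x_1)(2x_1-x_2)+O(|x|^7).$$
The coefficient of $x_1^4$ in $g_2^2$ is 16. Comparing terms of degree five and six gives $R_{12}=R_{11}$ and $\deg w'\le3$. Hence
$$R_{12}=R_{11},\qquad Q_1=R_{11}\big(x_2^2+\tfrac12x_1x_2\big)+(a_1x_1+a_2x_1^2+a_3x_1^3)(2x_1-x_2). \tag{26}$$
Conversely, each cost in (26) has $V_\eta=R_{11}x_2^2/2+w(x_1)$ exactly, so $s_\eta\equiv0$. Thus (26) describes the four-dimensional space $\mathcal L_1$, and $\kappa=6$ is valid. The same argument applies to player 2, since the coefficient of $x_1^4$ in $g_1^2$ is 8.

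The eigenvalues of $A$ are $-9/4$ and $-4$. The indices counted in (9) satisfy $\frac94\alpha_1+4\alpha_2\le24$. Two different indices with the same $z^\alpha$ would differ by at least 16 in $\alpha_1$, which is impossible in this range. So $D_0=1$, although the spectrum is multiplicatively dependent. One demonstration from almost any initial state determines the complete solution set, for every $\Delta t$.

The GT cost is (26) with $R_{11}=2$, $a_1=1$ and $a_2=a_3=0$. Small nonzero $a_2$ and $a_3$ preserve positive definiteness on $\mathcal X$ and give further solutions. Their value functions are not quadratic. With its quadratic value function basis, [6, Theorem 1] omits them, although this basis represents the GT value function exactly.

### B. The Role of the Stationarity Condition

Let $N=1$, $\dot x=u\in\mathbb R$, $\ell=\beta x^2+Ru^2$ and $\mu^*=-x$. With the value function basis $x^2$, the linear system of [6, Theorem 1] reduces to $\beta+R=2$. For $\beta,R>0$, the optimal feedback is $-\sqrt{\beta/R}\,x$, so only $\beta=R=1$ reproduces the data. The other points must be excluded through the side condition of that theorem. In contrast, (5) gives $s_\eta=(\beta-R)x$ and hence the exact solution set $\beta=R>0$.

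### C. The Role of the Excitation Condition

Let $N=1$, $\dot x=u$ on the open unit disc in $\mathbb R^2$, and $\ell=|x|^2+|u|^2$, so that $\mu^*=-x$. Any $D$ demonstrations lie on lines $a_d^\top x=0$ with $a_d\neq0$. Put
$$V=|x|^2+\varepsilon\prod_{d=1}^D(a_d^\top x)^2.$$
For small $\varepsilon>0$, the feedback $-\nabla V/2$ is admissible. By (4), it is the unique optimal feedback for the cost $|\nabla V|^2/4+|u|^2$. It reproduces all demonstrations but differs from $\mu^*$.

So (16) fails if the cost structure contains all polynomials with terms of degree two to $4D-2$. Assumption 3 therefore cannot be dropped, and no number of demonstrations depending only on $n$ and $N$ guarantees (16).

## VI. Conclusion

For analytic games with known dynamics and cost structures and an analytic, exponentially stabilizing GT equilibrium, the complete solution set is determined without a value function structure. Finitely many generic demonstrations suffice, and one suffices for almost every closed-loop Jacobian. Given a stability margin, a linear regression recovers the defining subspaces at rates that are worst-case optimal for $n\ge2$, up to the constants in the exponents.

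The bounds are asymptotic, and their constants depend on the game. The method uses samples close to the equilibrium point and may therefore require high measurement accuracy. Equilibria of finite smoothness and misspecified cost structures are not covered by Theorem 1.
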